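# The Statistical and Computational Price of Symmetry Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a regression function in an $r$-dimensional feature space is invariant under an unknown subgroup of index at most $m$ in a known finite group, and that the invariant functions span at most $k$ dimensions. Soleymani, Tahmasebi, Jaillet and Jegelka (2026) showed that the known-symmetry risk $k/n$ is reached once the sample size $n$ is large enough. We determine how far this guarantee can be improved.

For $m$ polynomial in $r$, the minimax risk, in the worst case over groups, is of order
$$\frac{k+\min\{k,\log m\}\log r+\log^2 m}{n}.$$
We then give a polynomial-time estimator with error $\widetilde O(k+\sqrt{\min\{r,km\}})/n$ for every invariant target, and prove that the square-root term is optimal among algorithms that estimate polynomially many low-degree forms of the target. Finally, identifying the symmetry with probability $1-\delta$ takes $\widetilde\Theta(km^2/\delta^2)$ samples for $k\ge2$. All lower bounds hold for isotropic targets. The main tools are a Kraft inequality for fixed spaces and a concentration bound for quadratic phases.

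**Keywords:** symmetry discovery, group invariances, minimax rates, statistical queries

## 1 Introduction

An invariance helps a learner by shrinking the hypothesis space. If the target lies in an $r$-dimensional feature space and is invariant under a known group $H$, the risk drops from order $r/n$ to order $k/n$, where $k$ is the dimension of the invariant subspace.

Soleymani et al. (2026) consider an unknown subgroup $H$ of a known finite group $G$, with index at most $m=1/\kappa$. Their Theorem 4.4 recovers $H$ in polynomial time and then attains the known-symmetry rate. Its proof assumes an isotropic target and takes the sample size to be an unspecified polynomial in parameters that include $r$, $m$ and the inverse failure probability. However, with $n\gg r$ samples the target can be learned without using any symmetry. How much of the gain survives when $n\ll r$?

### 1.1 Our Contributions

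We answer this question for prediction, for efficient prediction and for identification. The informal statements take the noise and the signal to be of constant size.

**The statistical price.** Discovery is not free, but no finite group makes it very expensive.

**Theorem 1.1 (Informal version of Theorem 4.2).** *For $m\le\operatorname{poly}(r)$, the worst-case minimax risk is that of a linear model with $\Theta(k+\min\{k,\log m\}\log r+\log^2m)$ parameters.*

**The computational price.** The optimal estimator searches quasi-polynomially many subspaces. A polynomial-time estimator can still retain much of the gain.

**Theorem 1.2 (Informal version of Theorems 4.3 and 4.4).** *A polynomial-time algorithm has the error of a linear model with $\widetilde O(k+\sqrt{\min\{r,km\}})$ parameters, without any isotropy or separation assumption. For $m=r^{\Theta(1)}$, polynomially many linear and quadratic statistical queries cannot improve the square-root term by more than logarithmic factors.*

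For example, there is a group of order $O(r^2)$ with $k=1$ and $m=2r$ on which constant accuracy takes $O(1)$ samples if $H$ is known and $\Theta(\log^2r)$ samples if it is not. With polynomially many queries, it takes the precision of $\widetilde\Theta(\sqrt r)$ samples.

**The price of identification.** Recovering $H$ first can require far more data than prediction does.

**Theorem 1.3 (Informal version of Theorem 4.5).** *For isotropic targets and $k\ge2$, identifying the symmetry with probability $1-\delta$ takes $\widetilde\Theta(km^2/\delta^2)$ samples in the worst case.*

**Tools and ideas.** We turn the rejection sampling of Soleymani et al. into a counting argument. A fixed space is determined by about $\log r$ random elements of its stabilizer, and a random element of $G$ lands in that stabilizer with probability at least $1/m$. Hence there are only $m^{O(\log r)}$ fixed spaces, however large $G$ is. The exponent is attained, up to a constant factor, by a group whose fixed lines include the words of the second-order Reed–Muller code.

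## 2 Related Work

Soleymani et al. (2025, 2026) enforce a known invariance in polynomial time, and Tahmasebi and Jegelka (2023) determine its statistical benefit. Christie and Aston (2023) estimate an unknown symmetry by testing along a subgroup lattice. For bounded-index discovery, the closest results are those of Soleymani et al. (2026) and of Tahmasebi and Weber (2026). The latter show that, under generic separation, discovery needs no extra observations of a noiseless dynamical system. Chen (2026) and Sharon and Xu (2026) obtain sharp detection rates in other models, in terms of a prescribed gap or margin. Chen also uses an unbiased quadratic statistic. Our prediction bounds require no gap. To our knowledge, their dependence on the index was not known before.

For $k=1$, our hard example is the problem of decoding the second-order Reed–Muller code. The contrast between maximum-likelihood decoding and the derivative-based decoder of Sidel'nikov and Pershakov is familiar there (see Abbe, Shpilka and Ye, 2021). What is new is that this is a symmetry discovery problem, and that it is extremal among all finite groups. The link between moments of quadratic phases and self-dual codes is also known (Nebe, Rains and Sloane, 2001; Gross, Nezami and Walter, 2021).

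Several other ingredients are borrowed. That $O(\log r)$ random elements determine a fixed space follows from matrix-concentration proofs of the Alon–Roichman theorem (Landau and Russell, 2004). Relating subgroup counts to random generation is standard (Mann, 1996), as is the use of Kraft inequalities in model selection (Barron, Birgé and Massart, 1999). We also use medians of means (Lugosi and Mendelson, 2019), minimum-distance selection (Devroye and Lugosi, 2001), a variant of statistical queries (Kearns, 1998), and a choice of level set modeled on regular Bohr sets (Bourgain, 1999).

## 3 Problem Statement

Logarithms are to base two unless written $\ln$, and $c,C$ denote positive absolute constants. We write $P_W$ for the orthogonal projection onto $W$.

**Data generation and function space.** We observe $n$ i.i.d. pairs $(x,y)$, with $x$ uniform on a compact manifold $\mathcal M$. The known features $\phi=(\phi_1,\dots,\phi_r)$ are orthonormal, and $\mathbb E[y\mid x]=f^\star(x)=\langle\theta,\phi(x)\rangle$ with $\theta\in V=\mathbb R^r$. The loss is $\|\hat\theta-\theta\|^2$. The vector $Z=y\phi(x)$ has mean $\theta$, and we assume only that
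$$\mathbb E[ZZ^\top]\preceq\nu^2I.\tag{1}$$
In particular $\|\theta\|\le\nu$. In the model of Soleymani et al., (1) holds with $\nu^2=\sigma^2+\|f^\star\|_\infty^2$, the constant in their risk bound.

**Unknown invariances.** A known finite group $G$ acts isometrically on $\mathcal M$, and hence on $V$ by orthogonal matrices $D(g)$. For $S\subseteq G$, let $V^S$ be the space of vectors fixed by every element of $S$. We call these spaces *fixed spaces*.

Fix $r,m\ge2$ and $1\le k\le r$. A subgroup $H$ is *admissible* if $[G:H]\le m$ and $\dim V^H\le k$. Let $\mathcal F$ be the set of fixed spaces of admissible subgroups. The learner knows $k,m,\nu$, and knows that $\theta\in V^H$ for some admissible $H$. Define
$$\mathcal R^\star(r,k,m)=\sup_{\mathcal M,G,\phi}\ \inf_{\hat\theta}\ \sup\ \mathbb E\|\hat\theta-\theta\|^2,$$
where the inner supremum is over the data distributions just described. An *isotropic prior* first draws an admissible $H$ and then draws $\theta$ uniformly from a sphere in $V^H$.

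**Computation and queries.** Algorithms may sample uniformly from $G$, evaluate $D$ and $\phi$, and perform exact real linear algebra, including eigendecomposition. A *query with accuracy $\epsilon$* returns either

- a linear form $\langle b,\theta\rangle$, with error at most $\epsilon\|b\|$; or
- a quadratic form $\theta^\top Q\theta$, for symmetric $Q$, with error at most $\epsilon\|Q\theta\|+\epsilon^2\|Q\|_F$.

The errors may be adversarial. For $\epsilon^2\asymp\nu^2/n$, these tolerances are the usual standard errors of unbiased estimators (Lemma A.3). The acceptance test of Soleymani et al. estimates one such form, namely $\operatorname{dist}(\theta,V^{\{g\}})^2$.

## 4 Main Results

### 4.1 The Minimax Risk of Symmetry Discovery

For a fixed space $W$, let $G_W$ be the subgroup that fixes $W$ pointwise.

**Proposition 4.1.** *Every $r$-dimensional orthogonal representation of a finite group satisfies*
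$$\sum_{W\text{ a fixed space}}[G:G_W]^{-\lceil\log 2r\rceil}\le2.\tag{2}$$
*Moreover,*
$$|\mathcal F|\le2\min\Big\{m^{\lceil\log2r\rceil},\ (r+1)^{\min\{k,\log m\}}\,m^{\lceil\log2m\rceil}\Big\}.$$

**An extremal example.** Let $N=2^\ell$, and identify $\mathbb R^N$ with the functions on $\mathbb F_2^\ell$. The maps
$$w(x)\mapsto(-1)^{\psi(x)}w(x+z),\qquad \psi\text{ affine},\quad z\in\mathbb F_2^\ell,$$
form a group $E$ of order $2N^2$. For a polynomial $q$ of degree at most two, conjugate the translations by the diagonal matrix with entries $(-1)^{q(x)}$. Since $q(x)+q(x+z)$ is affine in $x$, this gives a subgroup $H_q\le E$ of index $2N$. Its fixed space is the line through
$$v_q=N^{-1/2}\big((-1)^{q(x)}\big)_{x}.$$
With $r=N$ and $m=2N$, there are $2^{\ell(\ell+1)/2}=m^{(\log r)/2}$ such lines. So the exponent in (2) is asymptotically optimal within a factor of two.

**Theorem 4.2.** *Let*
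$$\Psi=k+\min\{k,\log m\}\log r+\log m\cdot\min\{\log m,\log r\}.$$
*Then $\mathcal R^\star(r,k,m)\le C\nu^2\min\{1,\Psi/n\}$. This is attained by an estimator that is exactly invariant under some admissible subgroup.*

*Conversely, for each $a\ge1$ there is $c_a>0$ such that, whenever $m\le r^a$,*
$$\mathcal R^\star(r,k,m)\ge c_a\nu^2\min\{1,\Psi/n\}.$$
*The lower bound holds under an isotropic prior, for linear features on a sphere and Gaussian noise.*

Thus the rate $k/n$ cannot hold at all sample sizes, even under isotropy.

### 4.2 Computational–Statistical Trade-offs

Put $R=\min\{r,km\}$ and $A_g=I-\frac12(D(g)+D(g)^\top)$. Then $0\preceq A_g\preceq2I$ and $w^\top A_gw=\frac12\|D(g)w-w\|^2$. For an integer $t\ge0$, put
$$B=\min\big\{\sqrt R,\ k+\sqrt{R/2^t}\big\},\qquad\Lambda=\log r+(t+1)\log m.$$

> **Algorithm 1: Spectral Averaging over Approximate Symmetries**
>
> Set $\epsilon^2=C\nu^2\Lambda/n$, $L=2\lceil\log m\rceil$, $\tau=2\epsilon^2(L+2+4B)$ and $T=\lceil Cm\log2r\rceil$. Lines 3–6 each use a separate quarter of the sample.
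>
> 1. If $km<r$, let the blocks $V_i$ be the isotypic components of $V$. Otherwise use the single block $V$.
> 2. Draw $\lceil8m^t\rceil$ uniform $t$-tuples $S$ from $G$, and uniform elements $g_1,\dots,g_T$, all independently. Run lines 3–5 for each $S$.
> 3. Query $\|P_{V_i^S}\theta\|^2$ for each $i$. Let $W$ be the sum of those $V_i^S$ whose answer exceeds $\epsilon^2\sqrt{\dim V_i^S}$.
> 4. Query $\theta^\top P_WA_{g_j}P_W\theta$ for each $j$, and call the answer $\hat\Delta_j$.
> 5. For $s=0,\dots,L$, average the matrices $A_{g_j}$ with $\hat\Delta_j\le(s+1)\tau$, if there are any. Let $U$ be spanned by the eigenvectors of this average with eigenvalue below $1/8$. Record the candidate $P_U\bar Z$, where $\bar Z$ is the sample mean.
> 6. Query $\langle b,\theta\rangle$ for every normalized difference $b$ of two candidates. Return the candidate whose largest discrepancy with these answers is smallest.

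**Theorem 4.3.** *For every admissible $H$ and every $\theta\in V^H$, Algorithm 1 runs in time $\operatorname{poly}(n,r)\,m^{O(t+1)}$ and satisfies, with probability at least $9/10$,*
$$\|\hat\theta-\theta\|^2\le C\frac{\nu^2}{n}\big(k+\Lambda^3B\big).$$
*Given instead $\operatorname{poly}(r)\,m^{O(t+1)}$ queries with accuracy $\epsilon$, it attains error $C\epsilon^2(k+B\log^2m)$ with the same probability.*

Taking $t=0$ gives the known-symmetry rate in polynomial time, at every sample size, whenever $k\ge\min\{\sqrt r,m\}\log^6(rm)$.

**Proof sketch for Theorem 4.3.** The data may not distinguish $H$ from elements that nearly fix $\theta$. However, the set of elements that move $\theta$ by at most a given amount is a union of cosets of $H$. Averaging $A_g$ over this set gives the identity form on $(V^H)^\perp$, so at most $k$ eigenvalues are small. At a level where the set grows slowly, this conclusion survives errors in the membership test.

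The next theorem shows that the square root is necessary for query algorithms, even when $G$ is small enough to list.

**Theorem 4.4.** *Let $N=2^\ell$ be the largest power of two not exceeding $\min\{r,m/2\}$, and suppose $\ell\ge9$. There is a group of order at most $4N^2$ with the following property. In each case below, there is an isotropic prior of radius $\lambda$ under which every randomized adaptive algorithm, given suitable valid answers, has $\|\hat\theta-\theta\|^2\ge\lambda^2$ with probability at least $1/4$.*

*(a) The algorithm makes at most $N^{t/8}$ queries with accuracy $\epsilon$, where $t\ge0$, and $\lambda^2=\epsilon^2\,2^{-t-5}\sqrt{R/\ell}$.*

*(b) For an integer $s\ge1$, the algorithm asks for at most $2^{s^2}$ forms $\langle A,\theta^{\otimes d}\rangle$ with $1\le d\le s$, each answered within $\epsilon^d\|A\|_F$, and $\lambda^2=\epsilon^2\,2^{-6s-1}\sqrt R$.*

These targets are regression instances satisfying (1) whenever $\lambda^2\le\nu^2/6$. For $m=r^{\Theta(1)}$, part (a) and Theorem 4.3 describe the whole trade-off: up to logarithms, $r^{\Theta(t)}$ queries divide the term $\sqrt R$ by $2^{\Theta(t)}$, until it reaches $k$. By part (b), polynomially many forms of degree $o(\log r)$ gain only a factor $r^{o(1)}$.

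### 4.3 The Sample Complexity of Identification

As in Soleymani et al., subgroups with the same fixed space are regarded as the same symmetry. A procedure *identifies the symmetry* if, for every admissible $H$ with $V^H\ne0$, it outputs $V^H$ with probability at least $1-\delta$ when $\theta$ is uniform on the sphere of radius $\lambda$ in $V^H$.

**Theorem 4.5.** *Let $0<\delta\le1/48$. For every group, the symmetry can be identified when*
$$n\ge C\,\frac{\nu^2}{\lambda^2}\,\frac{km^2}{\delta^2}\,\log^6\frac{rm}{\delta}.$$
*For $k\ge2$ and $\lambda^2\le\nu^2/6$, there is a group for which identification requires $n\ge c\,\frac{\nu^2}{\lambda^2}\frac{km^2}{\delta^2}$.*

Hence the polynomial dependence on $1/\kappa$ and $1/\delta$ in the sample size of Soleymani et al. cannot be removed.

**Scope of the results.** The lower bounds are worst cases over groups, and the minimax lower bound is claimed only for $m\le r^a$. Theorem 4.4 is unconditional, but it concerns query algorithms and not all polynomial-time algorithms. The output of Algorithm 1 need not be exactly invariant. The procedures in Theorems 4.2 and 4.5 enumerate $\mathcal F$ and are not claimed to run in polynomial time.

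## 5 Conclusion

Not knowing a symmetry of polynomial index costs at most $O(\log^2r)$ extra parameters, and this is sharp. For efficient query algorithms the cost rises to about $\sqrt{\min\{r,km\}}$, while identification is quadratic in the index. It remains open whether a polynomial-time algorithm outside the query model can beat the square root by a polynomial factor.

## References

- E. Abbe, A. Shpilka, M. Ye (2021). Reed–Muller codes: theory and algorithms. arXiv:2002.03317.
- A. Barron, L. Birgé, P. Massart (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields*.
- J. Bourgain (1999). On triples in arithmetic progression. *Geom. Funct. Anal.*
- Z. Chen (2026). Symmetry discovery in quantum learning. arXiv:2610.00157.
- L. Christie, J. Aston (2023). Estimating maximal symmetries of regression functions via subgroup lattices. arXiv preprint.
- L. Devroye, G. Lugosi (2001). *Combinatorial Methods in Density Estimation*. Springer.
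- D. Gross, S. Nezami, M. Walter (2021). Schur–Weyl duality for the Clifford group with applications. *Commun. Math. Phys.*
- M. Kearns (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM*.
- Z. Landau, A. Russell (2004). Random Cayley graphs are expanders: a simple proof of the Alon–Roichman theorem. *Electron. J. Combin.*
- G. Lugosi, S. Mendelson (2019). Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.*
- A. Mann (1996). Positively finitely generated groups. *Forum Math.*
- G. Nebe, E. Rains, N. Sloane (2001). The invariants of the Clifford groups. *Des. Codes Cryptogr.*
- N. Sharon, S. Xu (2026). Distribution-free symmetry detection in multi-reference alignment at low SNR. arXiv:2611.11872.
- A. Soleymani, B. Tahmasebi, S. Jegelka, P. Jaillet (2025). Learning with exact invariances in polynomial time. arXiv:2502.19758.
- A. Soleymani, B. Tahmasebi, P. Jaillet, S. Jegelka (2026). Efficient learning and symmetry discovery under exact invariances. arXiv:2609.07031.
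- B. Tahmasebi, S. Jegelka (2023). The exact sample complexity gain from invariances for kernel regression. arXiv:2303.14269.
- B. Tahmasebi, M. Weber (2026). Adaptive symmetry discovery for dynamical system identification. arXiv:2608.08091.
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*

## Appendix A. Preliminaries

**Standard bounds.** If $w$ is uniform on the unit sphere of $\mathbb R^k$, then for even $p$ and $s>0$,
$$\mathbb Ew_1^p\le(p-1)!!\,k^{-p/2},\qquad\mathbb P(w_1\ge s)\le e^{-ks^2/2},\qquad\mathbb P(|w_1|\le s)\le Cs\sqrt k.\tag{3}$$
We also use the matrix Chernoff bound (Tropp, 2012): if $0\preceq X_j\preceq2I$ are independent symmetric matrices of size at most $r$ with $\sum_j\mathbb EX_j=\mu I$, then $\mathbb P(\lambda_{\min}(\sum_jX_j)\le\mu/2)\le re^{-\mu/16}$.

**Lemma A.1.** *If $S$ consists of $t$ independent uniform elements of $H$, then $\mathbb E[\dim V^S-\dim V^H]\le2^{-t}\dim V$.*

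*Proof.* Let $U$ be the orthogonal complement of $V^H$ in the space fixed by the elements drawn so far. A new element $h$ replaces $U$ by $U\cap V^{\{h\}}$. The matrix $M_h=I-A_h/2$ is positive semidefinite and is the identity on $V^{\{h\}}$, so $\dim(U\cap V^{\{h\}})\le\operatorname{tr}(P_UM_h)$. Since $\mathbb EM_h=(I+P_{V^H})/2$, this trace has mean $\frac12\dim U$. ∎

**Lemma A.2.** *If $U_1,U_2,\dots$ are pairwise non-isomorphic real irreducible representations of $G$ with $U_i^H\ne0$, then $\sum_i\dim U_i\le[G:H]$.*

*Proof.* Choose $0\ne u_i\in U_i^H$. Sending $w$ to the function $gH\mapsto\langle w,gu_i\rangle$ embeds $U_i$ equivariantly in $\mathbb R^{G/H}$. The images lie in different isotypic components. ∎

**Lemma A.3.** *Let $K$ be odd and $n\ge2K$. Let $Z_1,Z_1',\dots,Z_K,Z_K'$ be the means of disjoint blocks of size $\lfloor n/2K\rfloor$, and put $\eta^2=4K\nu^2/n$.*

*(i) The median of the $\langle b,Z_i\rangle$ differs from $\langle b,\theta\rangle$ by more than $s\eta\|b\|$ with probability at most $(2/s)^K$.*

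*(ii) The median of the $Z_i^\top QZ_i'$ answers the query $Q$ with accuracy $4\eta$, except with probability $2^{-K/2}$.*

*Consequently, for any $n$, a batch of $M$ queries chosen independently of the sample can be answered with accuracy $\epsilon^2=C\nu^2\log(2M/\delta)/n$, except with probability $\delta$.*

*Proof.* Each block mean has covariance at most $\eta^2I$. If each of $K$ independent estimates fails with probability at most $p$, their median fails with probability at most $2^Kp^{K/2}$. Chebyshev's inequality gives $p=s^{-2}$ in (i). It gives $p=1/8$ in (ii), because
$$\operatorname{Var}(Z_i^\top QZ_i')\le2\eta^2\|Q\theta\|^2+\eta^4\|Q\|_F^2.$$
For the last claim take $K\asymp\log(2M/\delta)$. If $n<2K$, then $\epsilon\ge\nu\ge\|\theta\|$, and zero is a valid answer to every query. ∎

**The spherical model.** All lower bounds use $\mathcal M=S^{r-1}$, $\phi(x)=\sqrt r\,x$ and noise $\mathcal N(0,\nu^2/2)$. Any finite group of orthogonal matrices can then serve as $G$. By (3), condition (1) holds when $\|\theta\|^2\le\nu^2/6$. The laws of the sample satisfy
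$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta'})=n\|\theta-\theta'\|^2/\nu^2.\tag{4}$$
If a construction uses fewer than $r$ coordinates, we *pad* it: we multiply $G$ and each hidden subgroup by a factor $\{\pm1\}$ that negates the unused coordinates. This changes neither the indices nor the fixed spaces of the hidden subgroups.

## Appendix B. Proofs

### B.1 Proof of Proposition 4.1

Let $S$ consist of $t=\lceil\log2r\rceil$ independent uniform elements of $G$, and let $W$ be a fixed space, so that $W=V^{G_W}$. With probability $[G:G_W]^{-t}$ we have $S\subseteq G_W$. Given this, Lemma A.1 and Markov's inequality give $V^S=W$ with probability at least $1/2$. The events $\{V^S=W\}$ are disjoint, which proves (2). Each $W\in\mathcal F$ has $[G:G_W]\le m$, so the first bound on $|\mathcal F|$ follows.

For the second bound, let $U_1,U_2,\dots$ be the distinct irreducible constituents of $V$. There are at most $r$ of them. Fix $W\in\mathcal F$ and put $H=G_W$. Then $H=\bigcap_iK_i$, where $K_i$ is the pointwise stabilizer of $U_i^H$.

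Choose a minimal set $J$ with $H=\bigcap_{i\in J}K_i$. Every $i\in J$ has $U_i^H\ne0$, so $|J|\le k$. The successive intersections decrease strictly, so $|J|\le\log m$. Thus there are at most $(r+1)^{\min\{k,\log m\}}$ choices of $J$.

By Lemma A.2, $\bigoplus_{i\in J}U_i$ has dimension at most $m$, and $H$ is the pointwise stabilizer of a fixed space in this representation. Applying (2) there leaves at most $2m^{\lceil\log2m\rceil}$ choices of $H$ for each $J$. ∎

### B.2 Proof of Theorem 4.2

**Step 1: Upper bound.** For each pair $W,W'\in\mathcal F$, choose a $1/2$-net of the unit sphere of $W+W'$ with at most $5^{2k}$ points. Let $\mathcal B$ be the union of these nets. By Proposition 4.1, $|\mathcal B|\le2^K$ for some odd $K$ with $3\le K\le C\Psi$.

If $n<2K$, output zero, which has error at most $\nu^2$. Otherwise let $\hat\mu(b)$ be the estimate in Lemma A.3(i), and put $\xi=\max_{b\in\mathcal B}|\hat\mu(b)-\langle b,\theta\rangle|$. Then $\mathbb P(\xi>s\eta)\le(4/s)^K$, so $\mathbb E\xi^2\le C\eta^2$.

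Let $\hat\theta$ minimize $\max_{b\in\mathcal B}|\hat\mu(b)-\langle b,w\rangle|$ over $w\in\bigcup\mathcal F$. The net property gives
$$\|\hat\theta-\theta\|\le2\max_{b\in\mathcal B}|\langle b,\hat\theta-\theta\rangle|\le4\xi.$$
The risk is therefore at most $C\nu^2K/n$.

**Step 2: A Fano bound.** Let $u$ be a random unit vector such that $\mathbb P(\langle u,u_0\rangle\ge7/8)\le p\le1/2$ for every $u_0$ in its support. In the spherical model, take
$$\theta=\lambda u,\qquad\lambda^2=\tfrac{\nu^2}{20}\min\{1,\ln(1/p)/n\}.$$
We claim that every estimator has $\|\hat\theta-\theta\|>\lambda/4$ with probability at least $1/4$.

If the data were drawn from $\mathbb P_0$ independently of $u$, the event $\|\hat\theta-\lambda u\|\le\lambda/4$ would have probability at most $p$. Indeed, two unit vectors in a ball of radius $1/4$ have inner product at least $7/8$. If this event had probability at least $3/4$ under the true law, data processing would bound the divergence between the two joint laws from below by
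$$\mathrm{kl}(3/4\,\|\,p)\ge\max\{\tfrac18,\ \tfrac34\ln(1/p)-\ln2\}\ge\tfrac1{16}\ln(1/p).$$
By (4) the divergence is at most $\frac1{20}\ln(1/p)$, which proves the claim.

It remains to give, for each term of $\Psi$, a prior for which $\ln(1/p)$ is at least of that order.

**Step 3: The term $k$.** Pad the trivial group on $\mathbb R^k$, and let $u$ be uniform on the unit sphere of $\mathbb R^k$. By (3) we may take $p=\min\{1/2,e^{-k/3}\}$. This also proves the theorem when $r$ is bounded in terms of $a$, so assume from now on that $r$ is large.

**Step 4: The term $\min\{k,\log m\}\log r$.** Put $j=\min\{k,\lfloor\log m\rfloor\}$, and let $G=\{\pm1\}^r$ act diagonally. Draw a uniform $j$-subset $J$ of the coordinates. The subgroup that is trivial on $J$ has index $2^j$ and fixed space $\mathbb R^J$. Let $u$ be uniform on the unit sphere of $\mathbb R^J$.

By (3), the event $\sum_iu_i^4\le6/j$ has probability at least $1/2$, and it is independent of $J$. Condition on it, at the cost of a factor two in the risk. If $u_0$ is supported on a $j$-set $J_0$, then
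$$\langle u,u_0\rangle^2\le\sum_{i\in J\cap J_0}u_i^2\le\sqrt{6|J\cap J_0|/j}.$$
So $\langle u,u_0\rangle\ge7/8$ forces $|J\cap J_0|\ge j/11$. This has probability at most $2^j(j/r)^{j/11}$. Since $j\le a\log r$, we may take $p=r^{-j/22}$ for large $r$.

**Step 5: The term $\log^2m$.** If $m<4$, Step 3 suffices. Otherwise let $N=2^\ell$ be the largest power of two not exceeding $\min\{r,m/2\}$, so that $\ell\ge(\log m)/(3a)$. Pad the group $E$, and take $u=v_q$ for a uniform polynomial $q$ of degree at most two. The constant term of $q$ supplies a uniform sign, so this prior is isotropic.

A nonzero polynomial function of degree at most two is nonzero on at least a quarter of $\mathbb F_2^\ell$. Hence $\langle v_q,v_{q'}\rangle\le1/2$ for $q\ne q'$, and we may take $p=2^{-1-\ell(\ell+1)/2}$.

The largest of the three lower bounds proves the theorem. ∎

### B.3 Proof of Theorem 4.3

We may assume $n\ge4$, since otherwise the output zero satisfies the bound.

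**Step 1: Implementation.** Apply Lemma A.1 to the conjugation action on $r\times r$ matrices. With probability $0.99$, a set of $O(\log r)$ random elements determines the commutant of $G$. Its symmetric central elements are found by linear algebra, and they are exactly the real combinations of the isotypic projections. The eigenspaces of a Gaussian such element are almost surely the isotypic components.

The number of queries is $\operatorname{poly}(r)m^{O(t+1)}$, which gives the stated running time. By Lemma A.3, all answers are valid except with probability $0.01$. The estimates below are made on that event.

**Step 2: A good tuple.** Let $I=\{i:V_i^H\ne0\}$. We claim that $\sum_{i\in I}\sqrt{\dim V_i}\le\sqrt R$. This is clear for a single block. Otherwise write $V_i\cong U_i^{\oplus n_i}$ with $U_i$ irreducible. Then $\sum_{i\in I}n_i\le k$, and $\sum_{i\in I}\dim U_i\le m$ by Lemma A.2, so Cauchy–Schwarz gives the claim.

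Put $\beta(S)=\sum_{i\in I}\sqrt{\dim V_i^S}\le\sqrt R$. By Lemma A.1 and Jensen's inequality,
$$\mathbb E[\beta(S)\mid S\subseteq H]\le\sum_{i\in I}\sqrt{\dim V_i^H+2^{-t}\dim V_i}\le k+\sqrt{R/2^t}.$$
Thus each tuple has $S\subseteq H$ and $\beta(S)\le2B$ with probability at least $m^{-t}/2$. Except with probability $e^{-4}$, some tuple does. Fix the first one.

**Step 3: Screening.** Let $e_i=\|P_{V_i^S}\theta\|^2=\|P_{V_i}\theta\|^2$. A block outside $I$ has $e_i=0$ and is discarded. A discarded block in $I$ satisfies $e_i\le\epsilon\sqrt{e_i}+2\epsilon^2\sqrt{\dim V_i^S}$, and hence $e_i\le5\epsilon^2\sqrt{\dim V_i^S}$. Therefore $\bar\theta=P_W\theta$ satisfies
$$\bar\theta\in V^H,\qquad\|\theta-\bar\theta\|^2\le10\epsilon^2B,\qquad\sqrt{\dim W}\le2B.\tag{5}$$

**Step 4: A regular level.** Put $\Delta(g)=\bar\theta^\top A_g\bar\theta$ and $G_s=\{g:\Delta(g)\le s\tau\}$. Each $G_s$ contains $H$ and is a union of cosets $gH$. Its density $\mu_s$ therefore lies in $[1/m,1]$. Some $s\le L$ satisfies $\mu_{s+2}\le2\mu_s$, since otherwise $\mu_{L+2}>1$. Fix the least such $s$.

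The matrix $Q$ queried in line 4 has $\|Q\theta\|^2\le2\Delta(g_j)$ and $\|Q\|_F\le4B$. Thus
$$|\hat\Delta_j-\Delta(g_j)|\le\epsilon\sqrt{2\Delta(g_j)}+4\epsilon^2B\le\frac{\Delta(g_j)}{2(L+2)}+\frac\tau2.$$
It follows that the average $\hat A$ formed at level $s$ uses every $g_j\in G_s$, and uses only elements of $G_{s+2}$.

**Step 5: The spectral gap.** For $w\perp V^H$, the sum of $D(g)w$ over any coset $g_0H$ vanishes. So the compression of $\mathbf 1[g_j\in G_s]A_{g_j}$ to $(V^H)^\perp$ has mean $\mu_s$ times the identity. The $g_j$ are independent of $\bar\theta$, and $T\mu_s\ge C\log2r$. The matrix and scalar Chernoff bounds give, except with probability $0.01$,
$$\sum_{j:\,g_j\in G_s}w^\top A_{g_j}w\ge\tfrac12T\mu_s\|w\|^2\quad\text{for all }w\perp V^H,\qquad\#\{j:g_j\in G_{s+2}\}\le4T\mu_s.$$
Since every $A_g$ is positive semidefinite, $w^\top\hat Aw\ge\|w\|^2/8$ on $(V^H)^\perp$. Hence $U\cap(V^H)^\perp=0$, and $\dim U\le k$. By the definition of $U$, we also have
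$$\operatorname{dist}(\bar\theta,U)^2\le8\,\bar\theta^\top\hat A\bar\theta\le8(L+2)\tau.$$
Together with (5), this gives $\operatorname{dist}(\theta,U)^2\le C\epsilon^2B\log^2m$.

**Step 6: Estimation and selection.** The mean $\bar Z$ is independent of $U$. By Markov's inequality, except with probability $0.05$, the candidate $w^\ast=P_U\bar Z$ satisfies
$$\|w^\ast-\theta\|^2\le Ck\nu^2/n+C\epsilon^2B\log^2m.$$
In the query model, query an orthonormal basis of $U$ instead. The first term then becomes $k\epsilon^2$.

The largest discrepancy of $w^\ast$ in line 6 is at most $\|w^\ast-\theta\|+\epsilon$, and so is that of the output $\hat\theta$. Using the direction of $\hat\theta-w^\ast$ gives $\|\hat\theta-w^\ast\|\le2\|w^\ast-\theta\|+2\epsilon$. Both error bounds follow. The failure probabilities sum to $0.08+e^{-4}<1/10$. ∎

### B.4 Proof of Theorem 4.4

Let $v=v_q$ for a uniform polynomial $q$ of degree at most two.

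**Step 1: Moments and self-dual codes.** Let $X$ be the binary matrix with columns $x_1,\dots,x_{2j}\in\mathbb F_2^\ell$. Averaging over the coefficients of $q$ shows that $\mathbb E\prod_i(-1)^{q(x_i)}$ is one if $XX^\top=0$, and zero otherwise.

If $XX^\top=0$, the rows of $X$ lie in a self-dual code $\mathcal C\subseteq\mathbb F_2^{2j}$, which has dimension $j$. Indeed, a self-orthogonal code $\mathcal C_0$ of smaller dimension can be enlarged: the space $\mathcal C_0^\perp/\mathcal C_0$ has dimension at least two, so the linear functional $z\mapsto z\cdot z$ vanishes on a nonzero element of it.

**Step 2: A moment bound for quadratic forms.** We claim that if $\|Q\|_F=1$ and $4j\le\ell-1$, then
$$|\mathbb E(v^\top Qv)^j|\le2\cdot8^jN^{-j/2}.\tag{6}$$
By Step 1, the left side is at most $N^{-j}\sum_{\mathcal C}\Sigma(\mathcal C)$, where $\mathcal C$ ranges over self-dual codes and
$$\Sigma(\mathcal C)=\sum_{X\text{ with rows in }\mathcal C}\ \prod_{i=1}^j|Q(x_{2i-1},x_{2i})|.$$

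View the $2j$ coordinates as linear functionals on $\mathcal C$, grouped into the pairs $(2i-1,2i)$. Let $F$ be a largest set of pairs whose coordinates are jointly independent, and put $\alpha=|F|$. Extend these $2\alpha$ coordinates to a basis $J$ consisting of $j$ coordinates.

By maximality, $J$ contains no other full pair. It therefore contains one coordinate from each of $j-2\alpha$ *split* pairs, and misses a set $F'$ of $\alpha$ pairs. The complement of a coordinate basis for a code is a coordinate basis for its dual. Thus $J^c$ is also a basis for $\mathcal C$, and $F'$ is also a largest independent set of pairs.

Consider a split pair with coordinates $\gamma\in J$ and $\gamma'\notin J$. Maximality of $F$ and $F'$ gives
$$\gamma'\in\operatorname{span}(F,\gamma),\qquad\gamma\in\operatorname{span}(F',\gamma').\tag{7}$$
Write $Q_i=Q(x_{2i-1},x_{2i})$. By Cauchy–Schwarz, $\Sigma(\mathcal C)^2\le\Sigma_F\Sigma_{F'}$, where
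$$\Sigma_F=\sum_X\ \prod_{i\in F}Q_i^2\prod_{i\text{ split}}|Q_i|.$$
The columns of $X$ indexed by $J$ range freely and determine $X$. Once the columns in $F$ are fixed, (7) shows that each split pair ranges independently over $N$ distinct entries of $Q$. Their absolute values sum to at most $\sqrt N$. The remaining sum, over the columns in $F$, equals one. Hence $\Sigma_F\le N^{j/2-\alpha}$. The same holds for $F'$, so
$$\Sigma(\mathcal C)\le N^{j/2-\alpha}.$$

A code is determined by $J$ and by the expressions of the other coordinates in that basis. There are at most $4^j$ choices of $J$, and $2^j$ choices for each of the $2\alpha$ coordinates in $F'$. By (7), there are $2^{2\alpha+1}$ choices for each split pair. So at most $8^j2^{4\alpha j}$ codes have a given value of $\alpha$. Since $2^{4j}/N\le1/2$, summing over $\alpha$ proves (6).

**Step 3: The prior.** Put $k'=\min\{k,\lfloor r/N\rfloor\}$, so that $k'N\ge R/4$. Let $E$ act on the first factor of $\mathbb R^N\otimes\mathbb R^{k'}$, and pad. The subgroup $H_q$ is admissible and has fixed space $v_q\otimes\mathbb R^{k'}$. Take $\theta=\lambda u$, where $u=v\otimes w$ and $w$ is an independent uniform unit vector. This prior is isotropic. For even $p$ and an independent copy $w'$, (3) gives
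$$\|\mathbb Ew^{\otimes p}\|_F=(\mathbb E\langle w,w'\rangle^p)^{1/2}\le(p/k')^{p/4}.\tag{8}$$

**Step 4: One query in case (a).** Let $j=2\lfloor(\ell-1)/8\rfloor$, so that $j\ge\max\{2,\ell/8\}$ and $4j\le\ell-1$. Restrict $Q$ to $\mathbb R^N\otimes\mathbb R^{k'}$, and suppose $\|Q\|_F\le1$. Split it into $N\times N$ blocks $Q^{ii'}$. Then $u^\top Qu=v^\top Q_wv$, where $Q_w=\sum_{i,i'}w_iw_{i'}Q^{ii'}$.

We have $\|Q_w\|_F^2=\langle\Gamma,w^{\otimes4}\rangle$, where $\Gamma$ is the Gram matrix of the blocks and $\|\Gamma\|_F\le\operatorname{tr}\Gamma\le1$. By (8), $\mathbb E\|Q_w\|_F^j\le(2j/k')^{j/2}$. Combining this with (6) gives
$$\mathbb E(u^\top Qu)^j\le\big(8\sqrt{\ell/(k'N)}\big)^j\le\big(16\sqrt{\ell/R}\big)^j.$$
By Markov's inequality, for every $Q$,
$$\mathbb P\big(|\theta^\top Q\theta|>\epsilon^2\|Q\|_F\big)\le2^{-(t+1)j}\le\tfrac14N^{-t/8}.$$
Taking $Q=bb^\top$ gives the same bound for the event $|\langle b,\theta\rangle|>\epsilon\|b\|$.

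**Step 5: One query in case (b).** Choose a multiple $p$ of $2d$ in $[2s,4s]$. Counting bases shows that there are at most $2^{p^2/2}$ self-dual codes of length $p$. Step 1 therefore gives $\|\mathbb Ev^{\otimes p}\|_F^2\le2^{p^2/2}N^{-p/2}$. With (8),
$$\|\mathbb Eu^{\otimes p}\|_F\le\Big(\frac{p\,2^p}{k'N}\Big)^{p/4}\le\Big(\frac{2^{6s+2}}R\Big)^{p/4}.$$
Markov's inequality, with the even power $p/d$, yields
$$\mathbb P\big(|\langle A,\theta^{\otimes d}\rangle|>\epsilon^d\|A\|_F\big)\le(\lambda/\epsilon)^p\,\|\mathbb Eu^{\otimes p}\|_F\le2^{-3s^2}\le\tfrac14\,2^{-s^2}.$$

**Step 6: Adaptivity.** Answer zero whenever zero is valid, and answer exactly otherwise. Fix the algorithm's random choices, and consider its run on all-zero answers. This run has a fixed list of queries and a fixed output $\hat\theta_0$. By a union bound, it is the actual run with probability at least $3/4$. The prior is symmetric, so $\langle\hat\theta_0,\theta\rangle\le0$ with probability at least $1/2$. When both events occur, the error is at least $\lambda^2$. ∎

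### B.5 Proof of Theorem 4.5

Put $W=V^H$. Replacing $H$ by $G_W$ preserves admissibility, so assume $H=G_W$.

**Step 1: Few cosets nearly fix $W$.** The formula $\|(D(g)-D(g'))P_W\|_{\mathrm{op}}$ defines a $G$-invariant metric on $G/H$. Let $\rho(g)$ be the distance from $gH$ to $H$.

Fix $g\notin H$, and put $s=\rho(g)$ and $K=\langle H,g\rangle$. Since $V^K\subsetneq W$, there is a unit vector $w\in W$ orthogonal to $V^K$. The mean of $\langle D(z)w,w\rangle$ over $z\in K$ is zero, so some $z\in K$ has $\rho(z)\ge1$. Writing $z$ as a word in $g$ and elements of $H$ gives a path from $H$ to $zH$ with steps of length at most $s$.

For each integer $0\le i\le1/(3s)$, this path has a point whose distance from $H$ lies in $[3is,3is+s)$. The closed balls of radius $s$ about these points are disjoint and have equal size. Each therefore contains at most $3s[G:H]$ cosets. Thus the $i$-th smallest nonzero value of $\rho$ on $G/H$, counted with multiplicity, is at least $i/(3[G:H])$. For uniform $g$, it follows that
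$$\mathbb E\big[\mathbf 1[g\notin H]/\rho(g)\big]\le3(1+\ln m).\tag{9}$$

**Step 2: Upper bound.** Draw $T=\lceil Cm\log(r/\delta)\rceil$ uniform elements of $G$. For each drawn $g$ and each $W'\in\mathcal F$, let $z$ be a top unit left singular vector of $(D(g)-I)P_{W'}$. Query the linear form $b=(D(g)-I)^\top z$, which has $\|b\|\le2$. Accept $g$ if all its answers have absolute value at most $2\epsilon$. Output the space fixed by the accepted elements.

By Proposition 4.1 and Lemma A.3, all answers are valid with $\epsilon^2=C\nu^2\log^2(rm/\delta)/n$, except with probability $\delta/3$. Every drawn element of $H$ is then accepted. By a Chernoff bound and Lemma A.1, these elements have fixed space $W$, except with probability $\delta/3$.

If $g\notin H$, the query for $W'=W$ has true value $\rho(g)\langle z',\theta\rangle$, where $z'\in W$ is a unit vector independent of $\theta$. Acceptance requires this value to be at most $4\epsilon$ in absolute value. By (3) and (9), the probability that this happens for some drawn $g\notin H$ is at most $CT\epsilon\sqrt k\,(\log m)/\lambda$. This is at most $\delta/3$ for the stated $n$.

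**Step 3: Lower bound.** Let $p=\lfloor m/2\rfloor$. Let the dihedral group of order $2p$ act in the usual way on $\mathbb R^2$ and trivially on $\mathbb R^{k-2}$, and pad. Let $e_1,\dots,e_p$ be unit vectors along its mirrors. Then $\mathcal F$ contains $W_0=\mathbb R^k$ and the spaces $W_i=\mathbb Re_i\oplus\mathbb R^{k-2}$.

An isotropic target in $W_0$ has the form $\theta=\lambda(\zeta e,z)$, where $\zeta\ge0$, $\mathbb E\zeta^2=2/k$, and $e$ is uniform on the circle and independent of $(\zeta,z)$. Put $\gamma=2\pi\delta/p$. Let $\mathcal E$ be the event that $e$ is within angle $\gamma$ of some $\pm e_i$. Then $\mathbb P(\mathcal E)=4\delta$. So, given $\mathcal E$, a successful procedure outputs $W_0$ with probability at least $3/4$.

On $\mathcal E$, obtain $\theta'\in W_i$ by replacing $e$ with the nearby vector $\pm e_i$. Write $\mathbb E_i$ for expectation under the isotropic law on $W_i$. Given $i$, the vector $\theta'$ has density $\zeta/\mathbb E_i\zeta$ with respect to that law. Indeed, for $k>2$ the two laws of $\zeta^2$ are $\mathrm{Beta}(1,\frac{k-2}2)$ and $\mathrm{Beta}(\frac12,\frac{k-2}2)$, and for $k=2$ both have $\zeta=1$.

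Since $\mathbb E_i\zeta^4\le3(\mathbb E_i\zeta^2)^2$, Hölder's inequality shows that this density has second moment at most $3$. By Cauchy–Schwarz, on data from $\theta'$ the procedure outputs $W_0$ with probability at most $\sqrt{3\delta}\le1/4$.

The two data distributions are therefore at total variation distance at least $1/2$. Pinsker's inequality, convexity of the divergence and (4) give
$$\frac12\le\frac n{\nu^2}\,\mathbb E\big[\|\theta-\theta'\|^2\mid\mathcal E\big]\le\frac{2n\lambda^2\gamma^2}{k\nu^2}.$$
Hence $n\ge\nu^2kp^2/(16\pi^2\lambda^2\delta^2)$, which completes the proof. ∎
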